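\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for the Nonsmooth Steepest Descent Method in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Wei and He: steepest descent along proximal subgradients clusters only at stationary points, provided that the function is uniformly prox-regular and its proximal subdifferential satisfies a Lipschitz condition. The proof rests on one comparison. Up to a quadratic error, a point of the search ray is as good as any other point at the same distance from the current iterate. In the limit, this comparison becomes the definition of proximal stationarity. No convergence of subgradients is needed, and the function need not be bounded below. The finite-dimensional and convex theorems of Wei and He follow in the same way.
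\end{abstract}

\section{Introduction}

The steepest descent method minimizes a function by searching repeatedly along the ray opposite to its gradient. It is due to Cauchy, and its convergence theory for smooth functions goes back to Curry \cite{Curry} (see \cite{BT} for normed spaces). Wei and He \cite{WH} replaced the gradient by a proximal subgradient of a lower semicontinuous function $f$ on a Hilbert space. Their main result \cite[Theorem 3.1]{WH} assumes uniform prox-regularity and a Lipschitz condition on the proximal subdifferential. It asserts that a subgradient $v_n$ is available at each iterate $x_n$, and that every cluster point $\bar x$ of the iterates is stationary. More recent line search methods that use arbitrary subgradients, for upper-$C^2$ functions on Euclidean spaces, are studied in \cite{ACPT,KKL}.

The original proof, which is the only one we know of, reaches stationarity in four stages. It bounds $\|v_n\|$ in terms of the decrease of $f$, deduces that $v_n\to0$, shows that $f(x_n)\to f(\bar x)$ along a subsequence, and applies the representation of limiting subgradients as limits of proximal ones. We replace these stages by the inequality
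\[
f(y)\ge f(x_{n+1})-4L\|y-x_n\|^2\qquad\text{for all $y$ near $x_n$},
\]
obtained by comparing $y$ with the point of the search ray at the same distance from $x_n$. No subgradient appears in this inequality, so one can pass to the limit at once. The result says that $0$ is a proximal subgradient of $f$ at $\bar x$.

Inequalities of this form are known for gradient and forward-backward steps, where they come from the descent lemma for a function with Lipschitz gradient; see Nesterov \cite{N} and Stella, Themelis and Patrinos \cite[Section 2]{STP}. Passing to the limit with a fixed competitor $y$ is a familiar device for proximal and majorization methods (cf.\ \cite{RHL}), and proximal optimality conditions at cluster points are obtained for other algorithms in \cite{KKL,P}. Our contribution is the direct derivation of the inequality from the hypotheses of \cite{WH}.

Section 2 fixes the notation and recalls the algorithm. Section 3 contains the proof, followed by the local and convex versions of the theorem. Section 4 concludes.

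\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with closed unit ball $B_H$. We write $B(x,\delta)$ for the open ball of radius $\delta$ about $x$, and $B(E,\delta):=\bigcup_{x\in E}B(x,\delta)$ for $E\subset H$. Cluster points are taken in the norm topology.

Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous, and let $\dom f$ be the set where it is finite. A vector $v$ is a \emph{proximal subgradient} of $f$ at $x\in\dom f$ if, for some $\sigma\ge0$,
\[
f(y)\ge f(x)+\langle v,y-x\rangle-\sigma\|y-x\|^2\qquad\text{for all $y$ near $x$}.
\]
These vectors form the set $\partial_pf(x)$, which is taken to be empty outside $\dom f$. It is contained in the limiting subdifferential $\partial f(x)$, and for convex $f$ both sets equal the subdifferential of convex analysis (cf.\ \cite{CLSW}). In \cite{WH}, stationarity of $x$ means $0\in\partial f(x)$, so it suffices to prove $0\in\partial_pf(x)$.

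The proof of the main theorem quotes one result, the Density Theorem \cite[Chapter 1, Theorem 3.1]{CLSW}. As in \cite{WH}, it serves only to show that subgradients exist.

\begin{theorem}\label{density}
Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous, $x\in\dom f$ and $\delta>0$. Then some $x'\in B(x,\delta)$ satisfies $f(x')\le f(x)$ and $\partial_pf(x')\ne\emptyset$.
\end{theorem}

The method of Wei and He is the following.

\medskip
\noindent\textbf{Algorithm NSDM.} Start from $x_0\in\dom f$ and repeat for $n=0,1,2,\dots$

Step 1: Pick any $v_n\in\partial_pf(x_n)$. Stop if $v_n=0$.

Step 2: Put $u_n:=-v_n/\|v_n\|$, and take $x_{n+1}$ on the ray $\{x_n+tu_n:t\ge0\}$ with
\begin{equation}\label{search}
f(x_{n+1})\le f(x_n+tu_n)\qquad\text{for all }t\ge0.
\end{equation}

\medskip
The values $f(x_n)$ are nonincreasing, so the iterates stay in the closed level set
\[
\Omega:=\{x\in H:f(x)\le f(x_0)\}.
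\]
Following \cite{WH}, we call the algorithm \emph{valid} if $\partial_pf(x)\neq\emptyset$ for all $x\in\Omega$. Here, as there, the existence of the minimizer in \eqref{search} is presupposed by the algorithm; Example \ref{ex} and Remark \ref{inexact} deal with this point. A run that stops ends at a point with $0\in\partial_pf(x_n)$, so we consider only infinite runs.

\section{Nonsmooth Steepest Descent Method}

We first recall the uniform version, due to Bernard and Thibault \cite{BeT}, of the prox-regularity of Poliquin and Rockafellar \cite{PR}.

\begin{definition}\label{def}
The function $f$ is \emph{uniformly prox-regular} on $E\subset H$ if there are $\delta,L>0$ such that, for all $\bar z\in E$ and $\bar w\in\partial_pf(\bar z)$,
\begin{equation}\label{prox}
f(y)\ge f(z)+\langle w,y-z\rangle-\frac L2\|y-z\|^2
\end{equation}
whenever $y,z\in B(\bar z,\delta)$, $|f(z)-f(\bar z)|<\delta$ and $w\in\partial_pf(z)\cap B(\bar w,\delta)$.
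\end{definition}

We need only the case $(z,w)=(\bar z,\bar w)$: inequality \eqref{prox} holds for all $z\in E$, $w\in\partial_pf(z)$ and $y\in B(z,\delta)$.

The next theorem contains \cite[Theorem 3.1]{WH}, which also assumes that $f$ is bounded below and that $\partial_pf(x_0)\ne\emptyset$.

\begin{theorem}\label{main}
Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous and $x_0\in\dom f$. Assume that, for some $\delta,L>0$, the function $f$ is uniformly prox-regular on $B(\Omega,\delta)$ and
\begin{equation}\label{lip}
\partial_pf(x)\subset\partial_pf(z)+L\|x-z\|B_H
\end{equation}
for all $x\in\Omega$ and $z\in B(x,\delta)$. Then Algorithm NSDM is valid, and each cluster point $\bar x$ of $\{x_n\}$ satisfies $0\in\partial_pf(\bar x)$. In particular, $\bar x$ is stationary.
\end{theorem}

\begin{proof}
By decreasing $\delta$ and increasing $L$, we may use the same constants in Definition \ref{def}. Given $x\in\Omega$, Theorem \ref{density} provides $x'\in\Omega\cap B(x,\delta)$ with $\partial_pf(x')\ne\emptyset$, and \eqref{lip} for the pair $(x',x)$ gives $\partial_pf(x)\ne\emptyset$. So the algorithm is valid.

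Let $y$ be any point with $t:=\|y-x_n\|<\delta/2$, and put $z:=x_n+tu_n\in B(\Omega,\delta)$. Both $y$ and $z$ lie on the sphere of radius $t$ about $x_n$, and $z$ minimizes $\langle v_n,\cdot\rangle$ on this sphere. Hence
\begin{equation}\label{sphere}
\langle v_n,y-z\rangle\ge0\qquad\text{and}\qquad\|y-z\|\le2t<\delta.
\end{equation}
By \eqref{lip}, some $w\in\partial_pf(z)$ has $\|w-v_n\|\le Lt$. Now \eqref{prox}, \eqref{sphere} and \eqref{search} give
\begin{equation}\label{key}
f(y)\ \ge\ f(z)+\langle w-v_n,y-z\rangle-\frac L2\|y-z\|^2\ \ge\ f(x_{n+1})-4L\|y-x_n\|^2,
\end{equation}
because each of the two terms after $f(z)$ is at least $-2Lt^2$.

Let $x_{n_k}\to\bar x$. Since $f$ is lower semicontinuous and $\{f(x_n)\}$ is nonincreasing, we have $f(x_{n+1})\ge f(\bar x)$ for all $n$. For fixed $y\in B(\bar x,\delta/2)$, inequality \eqref{key} applies with $n=n_k$ for all large $k$, and yields
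\[
f(y)\ge f(\bar x)-4L\|y-\bar x\|^2.
\]
That is, $0\in\partial_pf(\bar x)$.
\end{proof}

\begin{remark}
The validity argument is that of Wei and He, and so is the idea of applying prox-regularity at a point $z=x_n+tu_n$ with a subgradient supplied by \eqref{lip}. They test \eqref{prox} at $y=x_n$. This gives
\[
t\|v_n\|\le f(x_n)-f(x_{n+1})+\tfrac32Lt^2\qquad(0<t<\delta),
\]
and hence $v_n\to0$ when $f$ is bounded below. That information must then be transferred to $\bar x$, which takes a second use of prox-regularity and the limiting subdifferential. We instead leave $y$ free and let it determine $t$. The term containing $v_n$ then has the right sign by \eqref{sphere} and can be dropped.
\end{remark}

The following example shows that validity cannot be understood to include the existence of the minimizer in \eqref{search}, either here or in \cite{WH}.

\begin{example}\label{ex}
Let $H=\R$, $f(x)=e^{-x}$ and $x_0=0$, so that $\Omega=[0,+\infty[$. The function is smooth, convex and bounded below, and \eqref{lip} holds with $\delta=1$ and $L=e$. However, $f$ has no minimizer on the first search ray.
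\end{example}

\begin{remark}\label{inexact}
(i) If $\Omega$ is bounded, the minimizer in \eqref{search} exists, since $f$ is lower semicontinuous and the ray meets $\Omega$ in a nonempty compact set.

(ii) If $f$ is merely bounded below, fix positive numbers $\eta_n\to0$. One can always choose $x_{n+1}$ on the ray with
\[
f(x_{n+1})\le\min\Big\{f(x_n),\ \inf_{t\ge0}f(x_n+tu_n)+\eta_n\Big\}.
\]
Theorem \ref{main} holds for this rule too. The only change in the proof is a term $-\eta_n$ at the right end of \eqref{key}.
\end{remark}

The proof of Theorem \ref{main} takes place near a single point. It therefore gives the next statement, which contains \cite[Theorems 3.2 and 3.3]{WH}, without the finite covering of $\Omega$ used there.

\begin{theorem}\label{local}
Let $f:H\to\R\cup\{+\infty\}$ be lower semicontinuous and $x_0\in\dom f$. Assume that for each $a\in\Omega$ there are $\delta,L>0$ such that $f$ is uniformly prox-regular on $B(a,\delta)$ and \eqref{lip} holds for all $x,z\in B(a,\delta)$. Then the conclusions of Theorem \ref{main} hold. If, moreover, $H=\R^m$ and $\Omega$ is bounded, then a subsequence of $\{x_n\}$ converges to a stationary point in $\Omega$, and this point minimizes $f$ when $f$ is convex.
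\end{theorem}

\begin{proof}
The proof that $\partial_pf(a)\ne\emptyset$ uses \eqref{lip} only inside $B(a,\delta)$. For a cluster point $\bar x\in\Omega$, take the constants belonging to $a=\bar x$, adjusted as before. If $x_n\in B(\bar x,\delta/2)$, then the point $z$ in \eqref{sphere} lies in $B(\bar x,\delta)$. So \eqref{key} holds for these $n$, which suffices for the passage to the limit. Finally, a closed bounded set $\Omega\subset\R^m$ is compact, and a stationary point of a convex function is a minimizer.
\end{proof}

The same comparison proves \cite[Theorem 3.4]{WH}, where no Lipschitz condition is assumed. We use a standard fact \cite[Theorems 23.4, 25.1, 25.2 and Corollary 24.5.1]{R}. If a convex function $f$ on $\R^m$ is G\^ateaux differentiable at $a\in\operatorname{int}(\dom f)$, then for each $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{usc}
\emptyset\ne\partial f(z)\subset B(\nabla f(a),\varepsilon)\qquad\text{for all }z\in B(a,\delta).
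\end{equation}

\begin{theorem}
Let $f:\R^m\to\R\cup\{+\infty\}$ be lower semicontinuous and convex, and let $x_0\in\dom f$. Assume that $\Omega$ is a bounded subset of $\operatorname{int}(\dom f)$ and that $f$ is G\^ateaux differentiable at each point of $\Omega$. Then Algorithm NSDM is valid, the sequence $\{x_n\}$ has a cluster point, and each cluster point minimizes $f$.
\end{theorem}

\begin{proof}
Validity follows from \eqref{usc}, and cluster points exist because $\Omega$ is compact. Let $\bar x$ be one, fix $\varepsilon>0$, and take $\delta$ from \eqref{usc} with $a=\bar x$. For $x_n\in B(\bar x,\delta/2)$ and $t:=\|y-x_n\|<\delta/2$, put $z:=x_n+tu_n$ and pick $w\in\partial f(z)$. Then $\|w-v_n\|\le2\varepsilon$, so convexity, \eqref{sphere} and $f(z)\ge f(x_{n+1})\ge f(\bar x)$ give
\[
f(y)\ge f(z)+\langle w-v_n,y-z\rangle\ge f(\bar x)-4\varepsilon\|y-x_n\|.
\]
Letting $x_n\to\bar x$ along a subsequence shows that $\bar x$ is a local, hence global, minimizer of the convex function $f+4\varepsilon\|\cdot-\bar x\|$. Now let $\varepsilon\downarrow0$.
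\end{proof}

\section{Concluding Remarks}

All four convergence theorems of \cite{WH} follow from comparing an arbitrary nearby point with the equally distant point of the search ray. The comparison uses only the direction of the chosen subgradient, so its length never has to be estimated. Under the hypotheses of the main theorem, it also gives the explicit bound $f(y)\ge f(\bar x)-4L\|y-\bar x\|^2$ on $B(\bar x,\delta/2)$, with the same constants for every cluster point $\bar x$.

\end{document}
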